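# Asymptotic normality of detrended fluctuation analysis without finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detrended fluctuation analysis (DFA) estimates the Hurst exponent $H$ by a regression over several window sizes. For linear processes with a power-law filter and independent, identically distributed innovations, it is proven that the estimation error, divided by an explicit error bar, is asymptotically standard normal. The innovations need a moment of some order $p>0$, but no variance, symmetry or tail regularity. The window sizes must form a slowly refined, non-resonant geometric grid at scale $n^\beta$, where $n$ is the record length and $\beta$ lies in an interval determined by $H$, $p$ and the order of DFA. For stationary ARFIMA processes with $1/4<H<1$, $H\ne1/2$, the choice $\beta=1/2$ covers every non-degenerate innovation law for which the process exists. The squared error bar is the Gaussian variance plus the squared standard error of the regression. Two further results hold for the same signals and scales. On an explicit grid with a fixed number of sizes, DFA is consistent if and only if the innovations are in the domain of attraction of the normal law. With sliding windows, it attains the Gaussian rate for all the laws considered.

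## I. Introduction

Detrended fluctuation analysis [1,2] is a standard tool for measuring long-range dependence. Its output is the slope $\hat H$ of the fluctuation function $F(s)$ in a log-log plot. For signals with finite variance and Hurst exponent $H\in(0,1)\cup(1,2)$, Løvsletten [3] proved that
$$\mathbb E F^2(s)\sim\lambda s^{2H};\tag{1}$$
see also [4]. Eq. (1) concerns the ensemble mean and does not say how far $\hat H$ is from $H$ in a single record. The variance and the limiting distribution are left open in [3].

Bardet and Kammoun [5] proved a central limit theorem for first-order DFA of Gaussian long-memory processes. Further distributional results assume Gaussianity [6] or finite fourth moments [7]. Many records have heavy tails, however. Whether memory can be measured regardless of the tails is a question that goes back to Mandelbrot and Wallis [8], and for DFA it has been studied by simulation [9].

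Results for other statistics suggest that no single error bar can work for all tails. With infinite variance and regularly varying tails, sample autocorrelations and Whittle estimators have non-Gaussian limits that depend on the tail index [10,11]. Even Student's statistic is asymptotically standard normal only in the domain of attraction of the normal law [12].

This paper shows that DFA behaves differently. Let $\hat H$ be fitted to $M$ window sizes of order $S$ in a record of length $n$, and let $\mathrm{se}$ be the textbook standard error of the slope. For linear signals, under the conditions of Section III,
$$\frac{\hat H-H}{\sqrt{v(\hat H)\,S/n+\mathrm{se}^2}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).\tag{2}$$
The function $v$ is explicit and does not depend on the innovation law. That law needs only a fractional moment, and need not belong to any domain of attraction. The conditions restrict the range of $S$, require $M$ to grow slowly, and exclude short integer relations between the reciprocal window sizes. To our knowledge, no limit theorem for DFA was previously available without finite variance.

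The reason for Eq. (2) is that the contribution of a large innovation to $F(s)$ depends on its position within a window. These positions are nearly independent for different $s$. Heavy tails therefore produce independent scatter in the log-log plot, which is what $\mathrm{se}$ measures.

The proof uses three established ideas. We condition on the unordered innovations, as in permutation tests of serial correlation [13]. We couple a permutation to independent draws through ranks [14]. We also combine the method of moments with a Diophantine bound, as in lattice point problems [15].

Section II defines the signals. Section III states and proves Eq. (2). Section IV treats the two parts of the error bar, a fixed number of window sizes, and sliding windows. Auxiliary estimates are proven in the appendices.

## II. Linear signals

### A. Definition and properties

Fix the order $m\ge1$ of DFA and an exponent $0<H<m+1/2$. Put
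$$d=H-\tfrac12,\qquad \nu=m+1-d>1 .$$
We write $\nabla$ for the backward difference and $\langle x\rangle=1+|x|$. The letters $C,c$ denote positive constants that may change from line to line.

Let the step response $\Psi(j)$ vanish for $j<0$. For $j\ge0$, assume that
$$\Psi(j)=(j+1)^d+\chi(j),\qquad |\chi(j)|\le C\langle j\rangle^{d-1},\qquad|\nabla^{m+1}\chi(j)|\le C\langle j\rangle^{d-m-2}.\tag{3}$$
Let the innovations $Z(u)$, $u\in\mathbb Z$, be i.i.d. and not almost surely constant. We call $X$ a *linear signal with Hurst exponent $H$* if
$$\nabla^mX(t)=\sum_u\nabla^{m+1}\Psi(t-u)\,Z(u).\tag{4}$$
This allows any polynomial trend of degree less than $m$.

The coefficients in Eq. (4) are $O(j^{-\nu})$. The series therefore converges absolutely, almost surely, if $\mathbb E|Z|^p<\infty$ for some $p>1/\nu$. The coefficients sum to $\lim_j\nabla^m\Psi(j)$, which is zero because $\Psi(j)=o(j^m)$. Adding a constant to all innovations thus has no effect.

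Here $H$ is a property of the filter. For finite variance it is the exponent in Eq. (1). For stable innovations it differs from the index of self-similarity.

### B. Examples

For an ARFIMA process, $\Psi$ has generating function $(1-z)^{-d-1}\vartheta(z)$, where $\vartheta$ is rational, has no pole in $|z|\le1$, and $\vartheta(1)\neq0$. The coefficients have an asymptotic expansion in the powers $(j+1)^{d-i}$, $i\ge0$. This gives Eq. (3), once a constant factor is absorbed in $Z$.

If $d$ is not an integer, the existence of the process already implies a moment. For $H<1$, almost sure convergence of $X(t)=\sum_j\nabla\Psi(j)Z(t-j)$ forces $j^{d-1}Z(-j)\to0$. By the Borel–Cantelli lemma, $\mathbb E|Z|^p<\infty$ for $p=1/(1-d)$. For $1\le H<2$, the same argument applied to the stationary increments gives $p=1/(2-d)$.

## III. Detrended fluctuation analysis

### A. Algorithm and window sizes

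The profile $Y(t)=\sum_{k=1}^tX(k)$, $t\le n$, is cut from the left into $n_s=\lfloor n/s\rfloor$ windows of length $s$. In each window the least squares polynomial of degree $m$ is subtracted, and $F^2(s)$ is the mean of all squared residuals.

For window sizes $s_0,\dots,s_{M-1}$, let $l_j=\log s_j$ and $w_j=(l_j-\bar l)/\sum_i(l_i-\bar l)^2$. Then
$$\hat H=\sum_jw_j\log F(s_j),\qquad \mathrm{se}^2=\|w\|^2\,\frac{\mathrm{RSS}}{M-2},\tag{5}$$
where RSS is the residual sum of squares of the regression. For fixed $K>1$ and $0<\beta<1$, we assume that
$$S=n^{\beta+o(1)},\qquad M=n^{o(1)},\qquad s_j=(1+o(1))\,SK^{j/M}\ \text{ uniformly in }j.\tag{6}$$
It follows that $|w_j|\le C/M$ and $\|w\|^2\asymp1/M$.

The sizes are *non-resonant* if, for each $r\ge1$ and all sufficiently large $n$,
$$\Big|\sum_j k_j/s_j\Big|\ge M^r/n\tag{7}$$
for every non-zero integer vector $(k_j)$ with at most $r$ non-zero entries and $|k_j|\le M^r$.

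An example is the grid
$$s_j=\lfloor SK^{j/M}\rfloor,\qquad K\ge2\text{ a square-free integer},\qquad M\log M=o(\log n).\tag{8}$$
Indeed, $K^{1/M}$ has degree $M$ by Eisenstein's criterion. Hence $\sum_jk_jK^{(M-1-j)/M}$ is a non-zero algebraic integer whose conjugates are bounded by $rKM^r$. Its modulus is at least $(rKM^r)^{-M}=n^{-o(1)}$. Since $S/s_j=K^{-j/M}+O(1/S)$, the left side of Eq. (7) is at least $n^{-o(1)}/S$.

### B. How DFA responds to one innovation

Let $Q$ be the orthogonal projection of $L^2[0,1]$ onto the polynomials of degree at most $m$. Put
$$f_x(t)=(t-x)^d\,1_{t>x},\qquad\phi_x=(I-Q)f_x .$$
Let $\phi_{s,u}$ be the step function on $[0,1]$ whose $s$ values are the least squares residuals of $s^{-d}\Psi(t-u)$, $t=1,\dots,s$. Appendix B shows that, for $|x-u/s|\le1/s$ and any $\gamma<\min(1,2H)$,
$$\begin{aligned}\|\phi_{s,u}\|+\|\phi_x\|&\le C\langle x\rangle^{-\nu},\\ \|\phi_{s,u}-\phi_x\|&\le Cs^{-c}\langle x\rangle^{-\nu},\\ \big|\|\phi_{s,u}\|^2-\|\phi_x\|^2\big|&\le Cs^{-\gamma}\langle x\rangle^{-2\nu}.\end{aligned}\tag{9}$$
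With $\lambda=\int_{\mathbb R}\|\phi_x\|^2dx$, define
$$q(x,x')=\frac1\lambda\sum_{r\in\mathbb Z}(\phi_{x-r},\phi_{x'-r}),\qquad g(x)=q(x,x),\qquad\rho(y)=\int_0^1q(x,x+y)\,dx .\tag{10}$$
Applying Eq. (9) to two points near the same $u/s$ shows that $q$ is bounded and Hölder continuous. Also $\rho(0)=1$ and $|\rho(y)|\le C\langle y\rangle^{-\nu}$.

The function $g$ has period one and mean one. It is the relative weight of an innovation at position $x$ in its window. For $m=1$ and $H=1/2$, for example, $g(x)=15x(1-x)[1-3x(1-x)]$ on $[0,1]$. Appendix B shows that, for all admissible $m$ and $H$,
$$\sigma_g^2:=\int_0^1(g-1)^2>0,\qquad\int_0^1g^{-1/b}<\infty\quad\text{for some }b\ge1.\tag{11}$$

The Gaussian part of the variance is
$$v(H)=\frac12\int_{\mathbb R}h(y)^2dy,\qquad h(y)=\frac{12}{\log K}\int_0^1\big(\theta-\tfrac12\big)\rho(yK^{-\theta})\,d\theta .\tag{12}$$
Frullani's formula gives $\int_0^\infty h(y)\,dy/y=1$, so $v(H)>0$. By dominated convergence, $v$ is continuous on $(0,m+1/2)$. We set $v=1$ elsewhere. Appendix B expresses $\rho$ through the weight function of [3].

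### C. The limit theorem

**Theorem.** *Let the window sizes satisfy Eqs. (6) and (7), with $M\to\infty$. Assume one of the following.*

*i) $X$ is a linear signal, $\mathbb E|Z|^p<\infty$ for some $0<p\le2$, and*
$$\max\Big\{\frac13,\frac1{1+4H}\Big\}<\beta<1-\frac{2/p-1}{2m+3/2-2H}.\tag{13}$$

*ii) For each $n$, $X$ is a uniformly random permutation of an arbitrary non-constant vector in $\mathbb R^n$. Here $H=1/2$ and $1/3<\beta<1$.*

*Then $\hat H\to H$ in probability, and Eq. (2) holds.*

Eq. (13) implies $p\nu>1$. For any $H$ and $p$, the interval is non-empty when $m$ is large enough. For ARFIMA processes with non-integer $d$, insert the values of $p$ from Section II B. The choice $\beta=1/2$ is then allowed for $1/4<H<1$ with $m\ge1$, and for $1\le H<2$ with $m\ge3$. In these cases the theorem covers every non-degenerate law for which the process exists.

Case ii) covers shuffled data. By conditioning, it also covers non-degenerate i.i.d. data with no moments at all.

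### D. Proof of the limit theorem

Write $\varepsilon=S/n$ and $\ell=\lfloor n^{1-\delta}\rfloor$, where $0<\delta<\min(\beta,1-\beta,1/4)$ is small. "With high probability" means with probability tending to one. We write $O(M^{-\infty})$ for a quantity that is $O(M^{-r})$ for every $r$.

Since $M=n^{o(1)}$, we have $n^{-c}=O(M^{-\infty})$. For the same reason, a moment bound that gains a factor $n^{-c}$ for each $j$ gives such a gain for all $j$ simultaneously, with high probability.

**Step 1. A quadratic form.** The residuals in a window are linear functions of $\nabla^{m+1}Y$ in that window. Eq. (4) therefore gives
$$F^2(s)=\frac{\Phi(s)}n\,\mathbf Z^T\Gamma\mathbf Z,\qquad\Gamma(u,u')=\frac{n\,s^{2d}}{n_s\Phi(s)}\sum_{r=0}^{n_s-1}(\phi_{s,u-rs},\phi_{s,u'-rs}),\tag{14}$$
where, by Eq. (9),
$$\Phi(s):=s^{2d}\sum_u\|\phi_{s,u}\|^2=\lambda s^{2H}\big(1+O(s^{-\gamma})\big).\tag{15}$$
For innovations of unit variance, $\Phi(s)=\mathbb EF^2(s)$.

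The matrix $\Gamma$ is the Gram matrix of vectors $\mathbf v_u$ with $\sum_u\mathbf v_u=0$ and $\sum_u\|\mathbf v_u\|^2=n$. For $s=s_j$, summing Eq. (9) over the windows yields
$$\begin{aligned}|\Gamma(u,u')|&\le C\langle(u-u')/S\rangle^{-\nu},\\ \Gamma(u,u)&\le C\min(1,n/|u|)\,\langle u/S\rangle^{1-2\nu}&&(u\le0),\\ \Gamma(u,u')&=q(u/s,u'/s)+O(n^{-c})&&(\ell\le u\le n-\ell).\end{aligned}\tag{16}$$

Let $\mathcal U=\{-\ell+1,\dots,n\}$ in case i). In case ii), take $\Psi=1_{j\ge0}$, $Z=X$ and $\mathcal U=\{1,\dots,n\}$; then $\Gamma$ vanishes outside $\mathcal U\times\mathcal U$. Put $N=|\mathcal U|$, let $\bar Z$ be the mean over $\mathcal U$, and let $V^2=\sum_{u\in\mathcal U}(Z(u)-\bar Z)^2$.

Denote by $\mathbf x$ and $\mathbf z$ the restrictions of $(Z-\bar Z)/V$ to $\mathcal U$ and to $u\le-\ell$. List the entries of $\mathbf x$ as $a_1,\dots,a_N$ by decreasing modulus, so that
$$\sum_ia_i=0,\qquad\sum_ia_i^2=1,\qquad\kappa:=\sum_ia_i^4\in[1/N,1].\tag{17}$$
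Given this list and $\mathbf z$, the vector $\mathbf x$ is a uniformly random permutation of the list.

Let $P=I-\mathbf 1\mathbf 1^T/N$, and let $\Gamma_j$ be the restriction of $\Gamma$ to $\mathcal U$ for $s=s_j$. By Eq. (16), the entries of $P\Gamma_jP-\Gamma_j$ are $O(\varepsilon)$, and $\operatorname{tr}P\Gamma_jP=n+O(S)$. Define
$$A_j=\frac{N-1}{\operatorname{tr}P\Gamma_jP}\,P\Gamma_jP-P,\qquad B=\sum_jw_jA_j .$$
Each of these symmetric matrices $A$ satisfies
$$A\mathbf 1=0,\qquad\operatorname{tr}A=0,\qquad|A(u,u')|\le C,\qquad\sum_{u'}|A(u,u')|\le CS.\tag{18}$$
Moreover, for $\ell\le u\le n-\ell$,
$$A_j(u,u')=q(u/s_j,u'/s_j)-1_{u=u'}+O(n^{-c}).\tag{19}$$

**Step 2. The remote past.** In case i), center the innovations if $p>1$. Then
$$\mathbb E\Big\|\sum_uZ(u)\mathbf v_u\Big\|^p\le C\sum_u\|\mathbf v_u\|^p$$
for any set of indices. For $p\le1$ this is subadditivity. For $p>1$ it follows from symmetrization and $(\sum t_u^2)^{p/2}\le\sum|t_u|^p$. In the same way, $\mathbb E|\bar Z|^p\le Cn^{1-p}$.

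For $r=p$ and $r=1$ we have $r\nu>1$, so Eq. (16) gives
$$\sum_{u\le-\ell}\|\mathbf v_u\|^r\le Cn\,(S/\ell)^{r(\nu-1/2)} .$$
Consequently,
$$\mathbb E\Big\|\sum_{u\le-\ell}(Z(u)-\bar Z)\mathbf v_u\Big\|^p\le Cn\,(S/\ell)^{p(\nu-1/2)}.$$
Since $Z$ is non-degenerate, $V^2\ge cn$ with high probability. Hence, with high probability and for all $j$,
$$\mathbf z^T\Gamma\mathbf z\le n^{2/p-1+\delta}(S/\ell)^{2\nu-1}\le n^{-c}\sqrt\varepsilon .$$
The last inequality holds for small $\delta$ by the upper bound in Eq. (13).

Conditionally, $\mathbb E\,\mathbf x\mathbf x^T=P/(N-1)$, and $\Gamma_j$ has operator norm at most $CS$. The cross term $\mathbf x^T\Gamma\mathbf z$ thus has conditional second moment at most $C\varepsilon\,\mathbf z^T\Gamma\mathbf z$.

In both cases, the lower bound on $\beta$ lets us choose $\gamma$ with $S^{-\gamma}\le n^{-c}\sqrt\varepsilon$. The variable $1+\mathbf x^TA_j\mathbf x$ is non-negative with mean one, so the relative errors in $\Phi$ and in the trace can be absorbed as well. We obtain
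$$F^2(s_j)=\frac{\lambda V^2}{N-1}\,s_j^{2H}\big[1+\mathbf x^TA_j\mathbf x+O(n^{-c}\sqrt\varepsilon)\big]\tag{20}$$
for all $j$, with high probability.

From now on the list $(a_i)$ is deterministic and depends on $n$ in an arbitrary way. We prove the theorem for every such sequence of lists and any errors of the size in Eq. (20). The convergence is then uniform, and the theorem follows by averaging over the list.

**Step 3. Independent components.** Appendix A proves two facts. First, if $A$ satisfies Eq. (18) and two fixed vectors $\mathbf x,\mathbf y$ undergo the same random permutation, then
$$\mathbb E(\mathbf x^TA\mathbf y)^2\le C\big(\|\mathbf x\|_4^2\|\mathbf y\|_4^2+\varepsilon\|\mathbf x\|_2^2\|\mathbf y\|_2^2\big).\tag{21}$$
Second, let $T_1,\dots,T_N$ be uniform on $\mathcal U$, and let $\xi_u$, $u\in\mathcal U$, be uniform draws from $a_{\ell+1},\dots,a_N$, all independent. With $\mathbf e_u$ the unit vectors, put $\mathbf y=\sum_{i\le\ell}a_i\mathbf e_{T_i}+\boldsymbol\xi$. There is a coupling in which the pairs $(x_u,y_u)$ are exchangeable and
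$$\mathbb E\|\mathbf x-\mathbf y\|_r^r\le n^{-c}\sum_i|a_i|^r,\qquad r=2,4.\tag{22}$$

Condition on the unordered pairs and apply Eq. (21) to $\mathbf x-\mathbf y$ and $\mathbf x+\mathbf y$. The Cauchy–Schwarz inequality then gives
$$\mathbb E(\mathbf x^TA_j\mathbf x-\mathbf y^TA_j\mathbf y)^2\le n^{-c}(\kappa+\varepsilon).$$

Up to a multiple of $\mathbf 1$, the vector $\mathbf y$ is a sum of independent vectors $\boldsymbol\eta_i$. These are $a_i\mathbf e_{T_i}$ for $i\le\ell$, followed by the $N$ vectors $(\xi_u-\mathbb E\xi_u)\mathbf e_u$. Each has at most one non-zero coordinate, and its mean is a multiple of $\mathbf 1$. The matrices $\Sigma_i=\mathbb E\boldsymbol\eta_i\boldsymbol\eta_i^T$ are diagonal. Since $N(\mathbb E\xi_u)^2\le C\ell/N$,
$$\sum_i\Sigma_i=\frac{1+o(1)}N\,I,\qquad\sum_i\mathbb E\|\boldsymbol\eta_i\|^4\le C\kappa.\tag{23}$$

Define
$$D_j=\sum_{i=1}^Na_i^2A_j(T_i,T_i),\qquad R_j=2\sum_{i<i'}\boldsymbol\eta_i^TA_j\boldsymbol\eta_{i'} .$$
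By Eq. (18), all terms in these sums are centered and mutually uncorrelated. Hence $\mathbb ED_j^2\le C\kappa$ and $\mathbb ER_j^2\le C\varepsilon$.

The form $\mathbf y^TA_j\mathbf y$ differs from $D_j+R_j$ by the diagonal terms of $\boldsymbol\xi$ and by the terms of $D_j$ with $i>\ell$. Both sums are centered, with variance at most $C\sum_{i>\ell}a_i^4\le C/\ell\le n^{-c}\varepsilon$. Thus, with high probability and for all $j$,
$$F^2(s_j)=\frac{\lambda V^2}{N-1}\,s_j^{2H}\big[1+D_j+R_j+O(n^{-c}\sqrt{\kappa+\varepsilon})\big].\tag{24}$$
Steps 1–3 use neither Eq. (7) nor $M\to\infty$.

**Step 4. Positions within the windows.** Let $T$ be uniform on $\mathcal U$, and let $J$ be an index set of fixed cardinality. Consider the law of $(T/s_j\bmod1)_{j\in J}$. By Eq. (7) and the geometric sum formula, its Fourier coefficients at non-zero frequencies bounded by $M^r$ are at most $M^{-r}$.

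Smoothing with a Fejér kernel of order $M^k$ bounds the $L^1$ Wasserstein distance to the uniform law by $C(M^{-k}\log M+M^{k|J|-r})$. Taking $k$ large and then $r$ large shows that this distance is $O(M^{-\infty})$, uniformly in $J$. By Eq. (19) and the Hölder continuity of $g$, we can couple $T$ with independent uniform variables $U_j$, $j\in J$, so that
$$\mathbb E\,[A_j(T,T)-g(U_j)+1]^2=O(M^{-\infty}).$$
The bracket has mean zero. Using this coupling independently for each $T_i$ gives
$$\mathbb E(D_j-D_j^*)^2=\kappa\,O(M^{-\infty}),\qquad j\in J.\tag{25}$$
Here the $D_j^*$ are independent copies of $D^*=\sum_ia_i^2[g(U_i)-1]$, with independent uniform $U_i$.

By Hoeffding's inequality, $D_j$ and $D^*$ have $L^r$ norms at most $C_r\sqrt\kappa$. Jensen's inequality and Eq. (11) give $\mathbb E(1+D^*)^{-1/b}\le\int_0^1g^{-1/b}$. Therefore
$$\mathbb E|\log(1+D^*)|^r\le C_r\kappa^{r/2},\qquad\operatorname{Var}\log(1+D^*)\ge c\kappa.\tag{26}$$
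For the first bound, split according to whether $D^*<-1/2$ and use Cauchy–Schwarz on that event. For the second, note that $\operatorname{Var}D^*=\sigma_g^2\kappa$ and that the exponential is Lipschitz on $(-\infty,\log\max g]$.

Let $\Lambda$ be either of the functions
$$\Lambda(z)=z,\qquad\Lambda(z)=\log\max(1+z,M^{-2b}).$$
The bounds (26) also hold for $\Lambda(D^*)$. Indeed, truncation reduces the modulus of the logarithm and changes $1+D^*$ by at most $2M^{-2b}|D^*|$. Let $\mu$ and $\sigma^2\asymp\kappa$ be the mean and variance of $\Lambda(D^*)$, and put $\zeta_j=(\Lambda(D_j)-\mu)/\sigma$.

The Lipschitz constant of $\Lambda$ is at most $M^{2b}$. By Eq. (25) and Hölder's inequality, each mixed moment of the $\zeta_j$ of fixed order differs by $O(M^{-\infty})$ from that of i.i.d. standardized variables with bounded moments. Expanding powers of the sums, and using $\max_j|w_j|/\|w\|\to0$, we get
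$$\sum_j\frac{w_j\zeta_j}{\|w\|}\xrightarrow{\ d\ }\mathcal N(0,1)\ \text{ with all moments},\qquad\frac{\mathrm{RSS}(\zeta)}M\xrightarrow{\ \mathbb P\ }1.\tag{27}$$
For the second statement, $M^{-1}\sum_j\zeta_j^2\to1$ in $L^2$, while the two squares removed by the regression have bounded means. For $\Lambda(z)=z$, the argument applies to any non-zero weights in place of the $a_i^2$.

By passing to subsequences, it suffices to treat the two cases that follow. In both we use that $\sqrt{\mathrm{RSS}}$ is a seminorm bounded by the Euclidean norm.

**Step 5. The case $\kappa\ge M^{-4}$.** Take $\Lambda$ to be the truncated logarithm. The negative moment bound and Eq. (25) give $\mathbb P(1+D_j<2M^{-2b})\le CM^{-2}$. Also $\max_j|R_j|\le n^{-c}$ with high probability. Hence Eq. (24) becomes
$$\log F(s_j)=\text{const}+H\log s_j+\tfrac12\sigma\zeta_j+O(n^{-c})$$
for all $j$, with high probability. Since $\sigma\ge cM^{-2}$, Eq. (27) yields
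$$\frac{\hat H-H}{\sigma\|w\|/2}\xrightarrow{\ d\ }\mathcal N(0,1),\qquad\frac{\mathrm{se}}{\sigma\|w\|/2}\xrightarrow{\ \mathbb P\ }1 .$$
Thus $\hat H\to H$ in probability, the term $v(\hat H)\varepsilon$ is negligible, and Eq. (2) follows.

**Step 6. The case $\kappa<M^{-4}$.** Put $\tau^2=\varepsilon+\kappa/M$. Since $\mathbb E\sum_j(D_j+R_j)^2\le CM(\kappa+\varepsilon)\to0$, we can expand the logarithm of Eq. (24) for all $j$ at once. The remainder in $\hat H$ is $O_P(\kappa+\varepsilon+n^{-c}\sqrt{\kappa+\varepsilon})=o_P(\tau)$. Hence
$$\hat H-H=\tfrac12\mathcal L+o_P(\tau),\qquad\mathcal L=\sum_{i=1}^Na_i^2B(T_i,T_i)+2\sum_{i<i'}\boldsymbol\eta_i^TB\boldsymbol\eta_{i'} .$$
Eq. (27) with $\Lambda(z)=z$, together with $\mathbb ER_j^2\le C\varepsilon$, gives
$$\mathrm{se}=\tfrac12\sigma_g\sqrt\kappa\,\|w\|+o_P(\tau).\tag{28}$$
With a single weight, Eq. (27) also gives $\mathbb EB(T,T)^2\sim\sigma_g^2\|w\|^2$ and $\mathbb EB(T,T)^4\le CM^{-2}$.

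We next compute $\operatorname{Var}\mathcal L$. Write $\operatorname{tr}(A_jA_{j'})/(NS)$ as a sum over the lag $k=u'-u$. By Eq. (16), lags $|k|>rS$ contribute $O(r^{1-2\nu}+\varepsilon)$, and lag zero contributes $O(1/S)$.

For $j\ne j'$ and $0<|k|\le rS$, Eq. (19) and Step 4 show that the average over $u$ is $\rho(k/s_j)\rho(k/s_{j'})+o(1)$, uniformly. After weighting by $w_jw_{j'}$, the pairs $j=j'$ contribute $O(1/M)$. Passing to Riemann sums and letting $r\to\infty$ gives
$$\frac{\operatorname{tr}B^2}{NS}\to\int_{\mathbb R}h^2=2v(H).\tag{29}$$

The second sum in $\mathcal L$, including its factor 2, has variance $2\sum_{i\ne i'}\operatorname{tr}(B\Sigma_iB\Sigma_{i'})$. Adding the terms $i=i'$ changes this by $O(\kappa\varepsilon+1/N)=o(\varepsilon)$. By Eqs. (23) and (29),
$$\operatorname{Var}\mathcal L\sim4v(H)\varepsilon+\sigma_g^2\kappa\|w\|^2\asymp\tau^2.\tag{30}$$

It remains to prove that $\mathcal L$ is asymptotically normal. Discard the terms with $i>\ell$ from the first sum and those with $i\le M$ from the second. Their variances are at most $C/\ell$ and $C\varepsilon\sum_{i\le M}a_i^2\le C\varepsilon\sqrt{M\kappa}$, both $o(\tau^2)$.

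The terms with $i\le M$ in the first sum are independent of the rest, and their sum is asymptotically normal by Eq. (27). The rest is a martingale with increments
$$\Delta_i=1_{i\le\ell}\,a_i^2B(T_i,T_i)+2\boldsymbol\eta_i^TB\mathbf W_i,\qquad\mathbf W_i=\sum_{M<i'<i}\boldsymbol\eta_{i'},\qquad i>M .$$
By the theorem of Heyde and Brown [16], a standardized martingale is asymptotically normal if two quantities are negligible compared with its squared variance. They are $\sum_i\mathbb E\Delta_i^4$ and the variance of $\sum_i\mathbb E(\Delta_i^2\mid\text{past})$. We show that both are $o(\tau^4)$.

Each coordinate of $B\mathbf W_i$ is a sum of independent centered variables. By Eqs. (18) and (23), their variances add up to at most $C\varepsilon$, and their fourth moments to at most $C\kappa\varepsilon$. Also $\sum_{i>M}a_i^8\le\kappa^2/M$. Therefore
$$\sum_i\mathbb E\Delta_i^4\le C\big(\kappa^2M^{-3}+\kappa\varepsilon^2+\kappa^2\varepsilon\big)=o(\tau^4),$$
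because $\tau^4=\kappa^2M^{-2}+\varepsilon^2+2\kappa\varepsilon/M$ and $\kappa M\to0$.

Let $\mathbf b$ be the diagonal of $B$, and put $L_i=B\big(\sum_{i'>i}\Sigma_{i'}\big)B$. Up to a constant, the sum of the conditional variances equals
$$\frac4N\sum_{M<i\le\ell}a_i^3\,\mathbf b^TB\mathbf W_i+4\sum_{i,i'>M}\boldsymbol\eta_i^TL_{\max(i,i')}\boldsymbol\eta_{i'} .$$
Since $\mathbb E(\mathbf b^TB\mathbf W_i)^2\le C\|B\mathbf b\|^2/N\le CS^2$, the first term has $L^2$ norm at most $C\varepsilon\sum_i|a_i|^3\le C\varepsilon\sqrt\kappa$.

Each $L_i$ annihilates $\mathbf 1$, has entries $O(\varepsilon)$, and has absolute row sums $O(\varepsilon S)$. In the second term, the summands with $i=i'$ are independent, with total variance $O(\varepsilon^2\kappa)$. Those with $i<i'$ are uncorrelated, with total variance at most
$$\frac CN\sum_{i'}\operatorname{tr}(L_{i'}^2\Sigma_{i'})\le C\varepsilon^3 .$$
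The required variance is thus $O(\varepsilon^2\kappa+\varepsilon^3)=o(\tau^4)$.

Along a further subsequence, the variance of the martingale is either $o(\tau^2)$ or at least $c\tau^2$. The martingale is negligible in the first case and asymptotically normal in the second. In both cases $\mathcal L/\sqrt{\operatorname{Var}\mathcal L}$ tends to $\mathcal N(0,1)$. Since $\tau\to0$, $\hat H$ is consistent and $v(\hat H)\to v(H)$ in probability. Eqs. (28) and (30) now give Eq. (2). ∎

## IV. Application

In this section $X$ and $\beta$ are as in case i) of the theorem, and Eq. (6) holds.

### A. The two parts of the error bar

Under the hypotheses of the theorem, the proof shows that
$$v(\hat H)\frac Sn+\mathrm{se}^2\asymp\frac Sn+\frac\kappa M$$
with high probability. Neither term on the left can be omitted.

If $\mathbb EZ^4<\infty$, then $\kappa=O_P(1/n)$ and $\mathrm{se}=o_P(\sqrt{S/n})$. In this case $\sqrt{n/S}\,(\hat H-H)$ tends to $\mathcal N(0,v(H))$. A confidence interval based on $\mathrm{se}$ alone has coverage tending to zero.

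If $\kappa$ is bounded away from zero in probability, as for stable innovations of index below two, the roles are reversed. The interval based on $\mathrm{se}$ is asymptotically exact, and the Gaussian interval has coverage tending to zero. The error is then of order $M^{-1/2}$, however long the record is.

### B. A fixed number of window sizes

*On the grid (8) with fixed $M\ge2$, $\hat H\to H$ in probability if and only if $Z$ is in the domain of attraction of the normal law.*

If $\kappa\to0$ in probability, consistency follows from Eq. (24). Otherwise $\mathbb P(\kappa\ge c)\ge c$ along a subsequence, and we condition on lists with $\kappa\ge c$.

The bound proven after Eq. (8) applies to each fixed integer vector. By Weyl's criterion, $(T/s_j\bmod1)_j$ tends to the uniform law on the torus. Hence Eq. (25) holds with $o(1)$ on the right, and by Eqs. (24) and (26),
$$\hat H-H=\tfrac12\sum_jw_j\log(1+D_j^*)+o_P(1).$$
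By Eq. (26), the sum has variance bounded below and fourth moment bounded above. It therefore does not tend to zero in probability.

Finally, $a_1^4\le\kappa\le a_1^2$. For finite variance, $a_1\to0$ in probability. For infinite variance, truncation and Cauchy–Schwarz give $N\bar Z^2/\sum_{\mathcal U}Z(u)^2\to0$, so centering is immaterial. By O'Brien's theorem [17], $\max Z(u)^2/\sum Z(u)^2\to0$ in probability if and only if $\mathbb E[Z^2;|Z|\le x]$ is slowly varying. This is the stated domain of attraction. Restricting the sample size to the values $N(n)$ changes nothing, since these have bounded gaps. ∎

### C. Sliding windows

The slow rate in Section IV A is caused by the fixed window boundaries. Let $\tilde H$ be the slope obtained by averaging over all $n-s+1$ windows of length $s$.

*If $M\to\infty$, with or without Eq. (7), then for every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\Big(|\tilde H-H|\ge t\sqrt{v(H)S/n}\Big)\le t^{-2}.\tag{31}$$

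In Eq. (14), the shifts $rs$ are now replaced by $0,1,\dots,n-s$, and $n_s$ by $n-s+1$. The first two bounds in Eq. (16) remain valid, and the third holds with $\rho((u'-u)/s)$ in place of $q$. Eqs. (18), (20) and (29) follow as before.

In addition, Eq. (9) gives $\sum_u|\Gamma(u,u)-1_{1\le u\le n}|\le CS$. Hence
$$1+\mathbf x^TA_j\mathbf x=\Theta+\sum_{u\ne u'}A_j(u,u')x_ux_{u'}+r_j,\qquad\mathbb E|r_j|\le C\varepsilon .$$
Here $\Theta=\frac{N-1}n\sum_{u\ge1}x_u^2$ does not depend on $j$ and tends to one in probability. By Eq. (A1), the middle term has second moment $O(\varepsilon)$. Expanding the logarithm gives
$$\tilde H-H=\tfrac12\sum_{u\ne u'}B(u,u')x_ux_{u'}+o_P(\sqrt\varepsilon).$$
By Eqs. (A1) and (29), the leading term has second moment at most $(v(H)+o(1))\varepsilon$. Chebyshev's inequality gives Eq. (31). ∎

## V. Concluding remarks

For linear signals and the window sizes specified above, ordinary DFA has an asymptotically exact error bar that requires no knowledge of the innovation law. Under heavy tails its accuracy is limited by the number of window sizes. Sliding windows remove this limit, and Eq. (31) then gives a conservative interval at the Gaussian rate.

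The upper bound in Eq. (13) is not claimed to be sharp. Grids that contain both $s$ and $2s$ are resonant and are not covered by Eq. (2). The proof also relies on exchangeable innovations, so volatility clustering and multifractal signals require other arguments.

## Appendix A: Permutation estimates

*Proof of Eq. (21).* Since $A\mathbf 1=0$ and $\|P\mathbf x\|_r\le2\|\mathbf x\|_r$, we may assume that both vectors sum to zero. The diagonal part of $\mathbf x^TA\mathbf y$ is a linear permutation statistic. It has mean zero and variance at most
$$\frac1{N-1}\sum_uA(u,u)^2\sum_ux_u^2y_u^2\le C\|\mathbf x\|_4^2\|\mathbf y\|_4^2 .$$

Expand the square of the off-diagonal part and group the terms by their pattern of coinciding indices. A pattern with $k$ distinct indices contributes a matrix sum times a vector sum, divided by $N(N-1)\cdots(N-k+1)$.

Each matrix sum is $O(\operatorname{tr}A^2)$, because the off-diagonal entries of row $u$ add up to $-A(u,u)$ and $\operatorname{tr}A=0$. By inclusion–exclusion, each vector sum is a combination of products of the sums $\sum_ux_u^iy_u^j$. These vanish for $i+j=1$, and are otherwise bounded by $\|\mathbf x\|_2^i\|\mathbf y\|_2^j$.

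There are two patterns with $k=2$. For each of them, the matrix sum is at most $\operatorname{tr}A^2$ and the vector sum is at most $\|\mathbf x\|_2^2\|\mathbf y\|_2^2$. Thus
$$\mathbb E\Big(\sum_{u\ne u'}A(u,u')x_uy_{u'}\Big)^2\le\big(2+O(1/N)\big)\frac{\operatorname{tr}A^2}{N^2}\,\|\mathbf x\|_2^2\|\mathbf y\|_2^2 .\tag{A1}$$
Eq. (21) follows, since $\operatorname{tr}A^2\le CNS$.

*Proof of Eq. (22).* For $i=1,\dots,\ell$, place $a_i$ at $T_i$ if that site is free, and otherwise at a uniformly chosen free site. Place the other values on the remaining sites in the rank order of the $\xi_u$, breaking ties at random. This construction is symmetric in the sites. The pairs are therefore exchangeable, and $\mathbf x$ is a uniform permutation.

The difference $\mathbf x-\mathbf y$ has three parts. We bound the contribution of each to $\mathbb E\|\mathbf x-\mathbf y\|_r^r$.

i) A value $a_i$ is displaced with probability at most $\ell/N$, and the number of $i'\le\ell$ with $T_{i'}=T_i$ has bounded moments. By Hölder's inequality, the displaced values contribute at most $C\sqrt{\ell/N}\sum_i|a_i|^r$.

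ii) The $\xi_u$ on the first $\ell$ occupied sites contribute at most $C(\ell/N)\sum_i|a_i|^r$.

iii) On the other sites all values lie in $[-\ell^{-1/2},\ell^{-1/2}]$. There, $\sum_u|x_u-\xi_u|$ equals $N-\ell$ times the $L^1$ distance between the empirical and true distribution functions of $\xi$. Its mean is at most $C\sqrt{N/\ell}$, so these sites contribute at most $C\sqrt N\,\ell^{-r/2}$.

Eq. (22) follows from $\sum_i|a_i|^r\ge N^{1-r/2}$ and $\delta<1/4$.

## Appendix B: Asymptotic response function

*Proof of Eq. (9).* Put $f_{s,u}(t)=s^{-d}\Psi(\lceil st\rceil-u)$. Then $\phi_{s,u}=(I-Q_s)f_{s,u}$, where $Q_s$ projects onto the polynomials in $\lceil st\rceil/s$ of degree at most $m$. The kernels of $Q_s$ and $Q$ are bounded and differ uniformly by $O(1/s)$. For $x>2$, both $f_{s,u}$ and $f_x$ vanish.

Let $|x|\le2$ and $z=t-x$. By Eq. (3), $|f_{s,u}-f_x|\le Cz^{d-1}/s$ for $z\ge4/s$. For $|z|<4/s$ we have $|f_{s,u}|\le Cs^{-d}$, and for $z\le-4/s$ both functions vanish. Integration, with $d>-1/2$, gives
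$$\|f_{s,u}-f_x\|_2\le Cs^{-c},\qquad\|f_{s,u}-f_x\|_1+\big|\|f_{s,u}\|_2^2-\|f_x\|_2^2\big|\le Cs^{-\gamma}.$$
Eq. (9) follows from these bounds and $\|(I-Q)f\|^2=\|f\|^2-\|Qf\|^2$.

For $x<-2$, subtract from $(t-x)^d$ its Taylor polynomial of degree $m$ at $t=0$. The remainder and its derivative are $O(|x|^{-\nu})$, so discretization changes the remainder by $O(|x|^{-\nu}/s)$. By Newton's interpolation formula, $s^{-d}\chi$ differs from a polynomial of degree $m$ on the window by at most
$$s^{m+1-d}\max|\nabla^{m+1}\chi|\le C|x|^{-\nu-1}/s .$$
Hence $\|\phi_x\|\le C|x|^{-\nu}$ and $\|\phi_{s,u}-\phi_x\|\le C|x|^{-\nu}/s$, which completes the proof.

*Proof of Eq. (11).* If $d$ is an integer, then $\phi_x\ne0$ exactly for $0<x<1$. On $[0,1]$, $g$ is then a non-zero polynomial that vanishes at the endpoints. Both claims follow.

If $d$ is not an integer, then $\phi_x\neq0$ for all $x<1$, so $g$ is continuous and positive. It remains to show that $g$ is not constant. Consider $g(-y)$ as $y\downarrow0$.

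The terms $\|\phi_{-y-r}\|^2$ with $r\ge1$ sum to a function that is smooth near $y=0$. The sum $\|f_{1-y}\|^2+\|f_{-y}\|^2=(1+y)^{2H}/(2H)$ is also smooth, and $\|Qf_{1-y}\|^2=O(y^{2d+2})$. For orthonormal polynomials $p_0,\dots,p_m$,
$$(p_k,f_{-y})=\int_0^{1+y}p_k(z-y)z^d\,dz-\frac{p_k(0)}{d+1}\,y^{d+1}+O(y^{d+2}),$$
where the integral is smooth in $y$. Therefore
$$\lambda g(-y)=\text{smooth function}+\frac{2(Qf_0)(0)}{d+1}\,y^{d+1}+o(y^{d+1}).$$

The function $t^d-Qf_0$ is orthogonal to the polynomials of degree at most $m$, so it has at least $m+1$ zeros in $(0,1)$. If $(Qf_0)(0)$ were zero, it would be a combination of the $m+1$ powers $t^d,t,\dots,t^m$, which has at most $m$ positive zeros. Thus $(Qf_0)(0)\neq0$. A smooth function cannot be asymptotic to a non-zero multiple of a non-integer power, so $g$ is not constant.

*Relation to the weight function.* Let $G(j,s)$ be the weight function of [3], and let $G_0(y)=\lim_ss^{-2}G(\lfloor ys\rfloor,s)$ be the polynomial whose coefficients are tabulated there. Applying DFA to a sinusoid gives
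$$\hat G(\omega):=2\int_0^1G_0(y)\cos(\omega y)\,dy=\omega^{-2}\|(I-Q)e^{i\omega t}\|^2 .$$
For $\operatorname{Re}z>0$ we have $\int e^{zx}\phi_x\,dx=z^{-d-1}(I-Q)e^{zt}\int_0^\infty y^de^{-y}dy$. Letting $z\to i\omega$ and using Plancherel's theorem yields
$$\rho(y)=\frac{\int_0^\infty\omega^{1-2H}\hat G(\omega)\cos(\omega y)\,d\omega}{\int_0^\infty\omega^{1-2H}\hat G(\omega)\,d\omega}.$$
With Eq. (12), this determines $v(H)$ from the tabulated coefficients.
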